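# A Short Lattice-Free Proof for PIR Over Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Private Information Retrieval (PIR) from $N\ge2$ replicated, non-communicating databases that answer over a block-fading Additive White Gaussian Noise Multiple Access Channel (AWGN MAC). Fix a fading realization known to all parties, a per-database power $P$, and two disjoint, non-empty groups of databases with total absolute gains $\tilde h_1\le\tilde h_2$. Elimelech and Cohen showed that the rate $\frac12\log^+(\frac12+\tilde h_1^2P)$ is achievable for any number of messages. Their proof depends on the existence of good nested lattice codes.

We give a short proof of this theorem that invokes no coding theorem. The code is one random arithmetic progression on a torus, and its analysis uses Chebyshev's inequality, the union bound, and the scaling of volume. The same construction gives Symmetric PIR (SPIR) at the same rate, when the databases share randomness of the size of one message and the user follows the protocol. The proof establishes existence and does not give efficient algorithms.

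## I. Introduction

In Private Information Retrieval (PIR), several databases hold copies of the same messages, and a user downloads one of them without letting any single database learn which. Chor et al. [1] introduced the problem. In their basic two-database scheme, the answers are subset sums that differ only in the requested message. Sun and Jafar [2] found the capacity for noiseless, orthogonal links. Symmetric PIR (SPIR), due to Gertner et al. [3], also hides the remaining messages from the user.

A shared channel can combine the answers before they reach the user. Banawan and Ulukus [4] showed that retrieval and channel coding over a MAC cannot be separated in general. Shmuel and Cohen [5] treated the Gaussian MAC using compute-and-forward. Elimelech and Cohen [6] then balanced the gains of two groups of databases, and obtained the rate $\frac12\log^+(\frac12+\tilde h_1^2P)$ under block fading. For two databases with unit gains, their recent converse [7] shows that this rate is asymptotically optimal as the power and the number of messages both grow. The matching achievability in [7] is still taken from the lattice scheme.

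The hard step in [6] is decoding the sum of two answers at rate $\frac12\log(\frac12+\mathrm{SNR})$. This rate is known from Wilson et al. [8] and Nazer and Gastpar [9], who build on the nested lattice codes of Erez and Zamir [10]. Ordentlich and Erez [11] gave a simpler, self-contained construction of suitable lattices, and further treatments of the AWGN channel appear in [12], [13]. Another route uses nested linear codes and joint typicality [14], [15]. It requires a Markov lemma for such codes, followed by a passage from finite alphabets to the reals.

This paper contributes the following:

- A complete proof of the main theorem of [6], for the same parameters and with the same $M$-bit queries, where $M$ is the number of messages. It uses no lattice goodness properties, finite-field codes, or typicality lemmas.
- A code for adding two integers over the AWGN MAC, specified by three points of a torus. An interval of $J$ integers has fewer than $2J$ pairwise sums, and this fact replaces the group structure of a lattice.
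- A proof, by the same construction, of the SPIR theorem of [6] with common randomness.

The rates are not new. The contribution is the proof, and Section V identifies the ideas it borrows.

## II. System Model and Problem Statement

### A. Notational Conventions

Vectors are written in boldface, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Logarithms are binary, and $\log^+x=\max\{\log x,0\}$. We write $[K]=\{0,\dots,K-1\}$, and reduction modulo $K$ takes values in $[K]$.

### B. System Model

We use the model of [6]. Each of $N$ databases stores the independent messages $W_1^M=(W_1,\dots,W_M)$, each uniform on $\mathbb F_p^L$ for a prime $p$. The requested index $\theta$ is uniform on $\{1,\dots,M\}$ and independent of the messages. The user sends a query $Q_k$ to database $k$, and the queries are jointly independent of the messages.

Database $k$ answers with $\mathbf x_k\in\mathbb R^n$, a deterministic function of $(Q_k,W_1^M)$ satisfying $\mathbb E\|\mathbf x_k\|^2\le nP$. The user receives

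$$\mathbf y=\sum_{k=1}^N h_k\mathbf x_k+\mathbf z,$$

where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ is independent of everything else. The real gains $h_k$ are constant over the block and known to all parties. As in [6, Theorem 1], the rate is stated for a fixed realization of the gains.

User-privacy is the requirement

$$I(\theta;Q_k,\mathbf x_k,W_1^M)=0,\qquad k=1,\dots,N. \tag{1}$$

In SPIR, the answers may also depend on a random variable $S$ that is shared by the databases and unknown to the user. Condition (1) must then hold with $S$ added to the database's view. In addition, DB-privacy requires that, given $\theta=i$, the queries and $\mathbf y$ be jointly independent of $W_{\bar i}=(W_m)_{m\ne i}$. This condition refers to a user who forms the queries as prescribed.

### C. Performance Metric

A rate $R$ is achievable if there are schemes meeting these constraints with $L\log p/n\to R$ and $\Pr(\widehat W_\theta\ne W_\theta)\to0$ as $L\to\infty$. Here $\widehat W_\theta$ is the user's estimate. By a diagonal choice of schemes, $R$ is achievable whenever every smaller positive rate is.

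### D. Random Progressions on a Torus

Let $\mathbb T=\mathbb R^n/\Delta\mathbb Z^n$ with $\Delta>0$. A ball about the origin of radius less than $\Delta/2$ maps injectively into $\mathbb T$, and we identify it with its image. A uniform point of $\mathbb T$ falls in such a ball with probability proportional to its volume. Conditioned on doing so, it is uniform on the ball.

Let $\mathbf g,\mathbf d_1,\mathbf d_2$ be independent and uniform on $\mathbb T$. We need two properties.

**(P1)** For every integer $m\ne0$, the point $m\mathbf g$ is uniform. Indeed, multiplication by $m$ wraps each coordinate circle evenly around itself $|m|$ times.

**(P2)** For all integers $t_1,t_2$, the points $\mathbf g$, $\mathbf d_1+t_1\mathbf g$ and $\mathbf d_2+t_2\mathbf g$ are independent and uniform. Indeed, given $\mathbf g$, the last two are translates of independent uniform points.

## III. Main Results

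The first statement is [6, Theorem 1].

**Theorem 1.** *Consider PIR over the block-fading AWGN MAC with $N\ge2$ databases, any number $M$ of messages, and fixed gains. Let $\mathcal S_1,\mathcal S_2\subseteq\{1,\dots,N\}$ be disjoint and non-empty. Put $\tilde h_j=\sum_{k\in\mathcal S_j}|h_k|$, and suppose that $\tilde h_1\le\tilde h_2$. Then the rate*

$$R^{eq}_{PIR}=\frac12\log^+\!\left(\frac12+\tilde h_1^2P\right)$$

*is achievable.*

The proof works for every fixed prime $p$, and every transmitted word satisfies $\|\mathbf x_k\|^2\le nP$.

### A. Symmetric PIR

The second statement is [6, Theorem 2].

**Theorem 2.** *In the setting of Theorem 1, suppose that the databases share a uniform random variable $S$ with $H(S)=L\log p$, independent of the messages and of the user's choices. Then $R^{eq}_{PIR}$ is achievable under both user-privacy and DB-privacy, as defined in Section II-B.*

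## IV. A PIR Scheme for the Block-Fading AWGN MAC

Put $\Gamma=\tilde h_1^2P$. If $\Gamma\le\frac12$, the claimed rate is zero. We therefore assume $\Gamma>\frac12$ and fix $0<R<\frac12\log(\frac12+\Gamma)$.

### A. Coding Scheme

We first build a code for the channel $\mathbf y=\mathbf c_1+\mathbf c_2+\mathbf z$. Sender $j\in\{1,2\}$ holds an integer $a_j\in[K]$, where $K\le2^{nR}$, and the receiver wants $a_1+a_2$.

Let $\alpha=2\Gamma/(1+2\Gamma)$. Since $\Gamma/\alpha=\frac12+\Gamma>2^{2R}$, we can fix $\beta$ with

$$\alpha<\beta<2^{-2R}\,\Gamma. \tag{2}$$

Let $\mathcal B$ and $\mathcal D$ be the closed balls about the origin of radii $\sqrt{n\Gamma}$ and $\sqrt{n\beta}$. Take $\Delta=3\sqrt{n\Gamma}$, so that both embed in $\mathbb T$. If $v$ is the probability that a uniform point of $\mathbb T$ lies in $\mathcal B$, then the probability for $\mathcal D$ is $v(\beta/\Gamma)^{n/2}$. Set

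$$J=\lceil n^{1/3}/v\rceil,\qquad \lambda=Jv,\qquad\text{so that}\quad n^{1/3}\le\lambda\le2n^{1/3}.$$

Draw $\mathbf g,\mathbf d_1,\mathbf d_2$ as in Section II-D.

*Encoder $j$.* Scan the $J$ points

$$\mathbf u_{j,\ell}=\mathbf d_j+(2Ja_j+\ell)\,\mathbf g\in\mathbb T,\qquad \ell\in[J].$$

The codeword $\mathbf c_j=\mathbf c_j(a_j)\in\mathbb R^n$ is the first of them that lies in $\mathcal B$. If there is none, the encoder *fails* and sends $\mathbf 0$. In both cases $\|\mathbf c_j\|^2\le n\Gamma$.

*Decoder.* Search for $t\in[4JK]$ such that

$$\alpha\mathbf y-\mathbf d_1-\mathbf d_2-t\mathbf g\in\mathcal D\quad\text{in }\mathbb T. \tag{3}$$

If there is exactly one such $t$, output $\psi(\mathbf y)=\lfloor t/(2J)\rfloor$. Otherwise output $0$.

**Lemma 1.** *For every fixed $a_1,a_2\in[K]$,*

$$\Pr\big(\psi(\mathbf c_1+\mathbf c_2+\mathbf z)\ne a_1+a_2\big)=O(n^{-1/3}).$$

*The probability is over $(\mathbf g,\mathbf d_1,\mathbf d_2,\mathbf z)$, and the implied constant depends only on $\Gamma$, $R$ and $\beta$.*

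We prove the lemma in Section IV-B, after deriving the theorem from it.

**Proof of Theorem 1.** Take $K=p^L$ and $n=\lceil L\log p/R\rceil$. Read each message as an integer in $[K]$.

*Query:* The user draws $\mathbf b_1$ uniformly from $\{0,1\}^M$, independently of $(\theta,W_1^M)$, and obtains $\mathbf b_2$ by flipping its entry $\theta$. Every database in $\mathcal S_j$ receives $\mathbf b_j$. The other databases receive nothing and stay silent.

*Answers:* The two groups compute, respectively,

$$a_1=\Big(\sum_m b_{1,m}W_m\Big)\bmod K,\qquad a_2=\Big(-\sum_m b_{2,m}W_m\Big)\bmod K.$$

All terms with $m\ne\theta$ cancel in the sum, so

$$a_1+a_2\equiv sW_\theta\pmod K,\qquad s=2b_{1,\theta}-1\in\{-1,1\}. \tag{4}$$

The pairs $(b_{1,m},W_m)$ are i.i.d., so $(a_1,a_2)$ has the same law for every value of $\theta$. Averaging Lemma 1 over this law gives one realization of $(\mathbf g,\mathbf d_1,\mathbf d_2)$ whose error probability is $O(n^{-1/3})$ for every $\theta$. Fix it as the public code.

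Database $k\in\mathcal S_j$ transmits

$$\mathbf x_k=\frac{\operatorname{sgn}(h_k)}{\tilde h_j}\,\mathbf c_j(a_j).$$

Then $\|\mathbf x_k\|^2\le n\Gamma/\tilde h_j^2\le nP$, and the user receives $\mathbf y=\mathbf c_1(a_1)+\mathbf c_2(a_2)+\mathbf z$.

*Decoding:* The user knows $s$ and outputs $s\,\psi(\mathbf y)\bmod K$. By (4), this is $W_\theta$ except with probability $O(n^{-1/3})$. The rate $L\log p/n$ tends to $R$.

*Privacy:* Given $(\theta,W_1^M)$, each of $\mathbf b_1$ and $\mathbf b_2$ is uniform. Thus $(Q_k,W_1^M)$ is independent of $\theta$. Since $\mathbf x_k$ is a function of this pair, (1) holds.

As $R<R^{eq}_{PIR}$ was arbitrary, the theorem follows. ∎

### B. Upper Bound on the Error Probability

**Proof of Lemma 1.**

*Step 1: The encoders rarely fail.* Let $\ell\ne\ell'$. By (P2), $\mathbf u_{j,\ell}$ is uniform and independent of $\mathbf g$. By (P1), the difference $\mathbf u_{j,\ell'}-\mathbf u_{j,\ell}=(\ell'-\ell)\mathbf g$ is uniform. Hence the $J$ points scanned by encoder $j$ are uniform and pairwise independent. The number of them in $\mathcal B$ has mean $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality, it is zero with probability at most $1/\lambda$.

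*Step 2: What causes a decoding error.* For a quadruple $(\mathbf c_1,\mathbf c_2,\mathbf g,\mathbf z)\in\mathcal B\times\mathcal B\times\mathbb T\times\mathbb R^n$, define

$$\mathbf z_{eq}=\alpha\mathbf z-(1-\alpha)(\mathbf c_1+\mathbf c_2).$$

Call the quadruple *bad* if $\|\mathbf z_{eq}\|^2>n\beta$, or if $\mathbf z_{eq}+m\mathbf g\in\mathcal D$ in $\mathbb T$ for some integer $m$ with $0<|m|<4JK$.

Suppose that the encoders succeed, with indices $\ell_1$ and $\ell_2$. Then $\mathbf c_1+\mathbf c_2=\mathbf d_1+\mathbf d_2+t^*\mathbf g$ in $\mathbb T$, where

$$t^*=2J(a_1+a_2)+\ell_1+\ell_2\in[4JK].$$

Since $\alpha\mathbf y=\mathbf c_1+\mathbf c_2+\mathbf z_{eq}$, the point tested in (3) is $\mathbf z_{eq}+(t^*-t)\mathbf g$. Unless the quadruple is bad, $t^*$ is therefore the only solution of (3). In that case the output is $a_1+a_2$, because $0\le\ell_1+\ell_2<2J$.

*Step 3: Removing the dependence on $\mathbf g$.* Let $q$ be the probability that a quadruple is bad when its four entries are *independent*, with $\mathbf c_1,\mathbf c_2$ uniform on $\mathcal B$, $\mathbf g$ uniform on $\mathbb T$, and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$.

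The transmitted codewords need not have this law. However, for each *fixed* pair $(\ell_1,\ell_2)$, (P2) gives

$$\Pr\big(\mathbf u_{1,\ell_1}\in\mathcal B,\ \mathbf u_{2,\ell_2}\in\mathcal B,\ (\mathbf u_{1,\ell_1},\mathbf u_{2,\ell_2},\mathbf g,\mathbf z)\text{ is bad}\big)=v^2q.$$

By Step 2, an error requires an encoder failure or one of these $J^2$ events. Thus

$$\Pr(\text{error})\le\frac2\lambda+J^2v^2q=\frac2\lambda+\lambda^2q. \tag{5}$$

*Step 4: Bounding $q$.* For independent entries, Chebyshev's inequality gives $\Pr(\|\mathbf z_{eq}\|^2>n\beta)=O(1/n)$. The computation is in the Appendix. Moreover, $\mathbf z_{eq}$ is now independent of $\mathbf g$, so (P1) shows that $\mathbf z_{eq}+m\mathbf g$ is uniform on $\mathbb T$ for each $m\ne0$. Summing over fewer than $8JK$ values of $m$,

$$q\le O(1/n)+8JKv\left(\frac\beta\Gamma\right)^{n/2}\le O(1/n)+8\lambda\left(\frac{2^{2R}\beta}{\Gamma}\right)^{n/2}.$$

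The last term decays exponentially by (2). Hence $q=O(1/n)$, and (5) is $O(n^{-1/3})$. ∎

## V. Comparison Between the Proofs

Several ingredients above come from earlier work.

- The queries are those of [1]. The grouping and balancing of the databases are from [5], [6].
- The random shifts $\mathbf d_j$ and the scaling by $\alpha$ follow [10], as applied to sums in [8], [9].
- Searching a list of candidates for an admissible codeword is multicoding, which [14], [15] use for computation. Summing over the selected index is a standard device in its analysis.
- Step 1 is a torus version of the two-point sampling of Chor and Goldreich [16].
- Decoding in a ball, with a volume bound on false candidates, follows Loeliger [17]; see also [12]. The multiples of $\mathbf g$ are a continuous analogue of his random Construction A ensemble with a single generator.

The saving comes from indexing the candidates by an interval of integers. An unstructured list of $J$ candidates can have on the order of $J^2$ pairwise sums, which is why earlier proofs take the list to be a coset of a lattice or a linear code. An interval has fewer than $2J$ sums, and a factor of two costs no rate. The codebook then needs no closure property, and it can be drawn directly on a continuous torus. The table compares the result with the two closest complete routes to the same rate.

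| Task | Nested lattices [11] | Joint typicality [15] | This paper |
|---|---|---|---|
| Code | Nested Construction A lattices over a growing prime | Nested linear codes over a finite field | Multiples of one random point |
| Power constraint | Coarse lattice good for quantization | Covering by typical codewords | Step 1 |
| Law of the codewords | Norm concentration for Voronoi dithers and their mixtures with noise | Markov lemma for nested linear codes | Step 3 and the Appendix |
| False candidates | Fine lattice good for coding | Packing lemma | Step 4 |
| Passage to real inputs | Comparison of the $p$-ary grid with Euclidean space | Extension to integers, then quantization | Not needed |

**Remark 1.** Step 3 is short because each encoder has only about $n^{1/3}$ admissible candidates on average. We can afford to bound the error over all admissible pairs, so the law of the selected pair never has to be found.

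**Remark 2.** The works [9]–[11], [15] prove more than Theorem 1 needs, such as the existence of good lattices or rate regions for many senders. We do not reprove those results. Our encoders and decoder use exhaustive search, and our error bound decays only polynomially.

## VI. Symmetric PIR Over a Block-Fading AWGN MAC

It suffices to mask the two integers before encoding them, as in [3], [6].

**Proof of Theorem 2.** Take $S$ uniform on $[K]$. In the proof of Theorem 1, replace $a_1,a_2$ by

$$a_1^s=(a_1+S)\bmod K,\qquad a_2^s=(a_2-S)\bmod K.$$

Relation (4) is unchanged, and the law of $(a_1^s,a_2^s)$ does not depend on $\theta$. We fix the code by averaging Lemma 1 over this law, and the power, rate and error bounds follow as before. Each $\mathbf b_j$ is uniform given $(\theta,W_1^M,S)$, so user-privacy holds.

For DB-privacy, fix $\theta=i$. Given $(\mathbf b_1,W_1^M)$, the integer $a_1^s$ is uniform. Therefore $(\mathbf b_1,W_i,a_1^s,\mathbf z)$ is independent of $W_{\bar i}$. Since $a_2^s=(sW_i-a_1^s)\bmod K$, the queries and $\mathbf y$ are functions of this quadruple. They too are jointly independent of $W_{\bar i}$. ∎

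## VII. Conclusion

We gave an elementary proof of the PIR rate of Elimelech and Cohen for the block-fading AWGN MAC with known gains, and of their SPIR rate with common randomness. One random progression on a torus provides both the shaping and the error protection. The rate arises as the exponent of the ratio between the volumes of the transmission ball and the decoding ball.

## Appendix: The Norm of the Equivalent Noise

Let $\mathbf c_1,\mathbf c_2,\mathbf z$ be independent, as in Step 3. Expand $\|\mathbf z_{eq}\|^2$, and use $\|\mathbf c_j\|^2\le n\Gamma$ together with $\alpha^2+2\Gamma(1-\alpha)^2=\alpha$. This gives $\|\mathbf z_{eq}\|^2\le n\alpha+\xi$, where

$$\xi=\alpha^2(\|\mathbf z\|^2-n)+2(1-\alpha)^2\langle\mathbf c_1,\mathbf c_2\rangle-2\alpha(1-\alpha)\langle\mathbf c_1+\mathbf c_2,\mathbf z\rangle.$$

By rotational symmetry, $\mathbb E\langle\mathbf c_j,\mathbf w\rangle^2\le\Gamma\|\mathbf w\|^2$ for every fixed $\mathbf w$. Consequently,

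$$\mathbb E\langle\mathbf c_1,\mathbf c_2\rangle^2\le n\Gamma^2,\qquad \mathbb E\langle\mathbf c_j,\mathbf z\rangle^2\le n\Gamma.$$

Also, $\mathbb E(\|\mathbf z\|^2-n)^2=2n$. Hence $\mathbb E\xi^2=O(n)$, and

$$\Pr(\|\mathbf z_{eq}\|^2>n\beta)\le\frac{\mathbb E\xi^2}{n^2(\beta-\alpha)^2}=O(1/n).$$

∎
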